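\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\bSig}{\mathbf{\Sigma}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
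\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Ldp}{L^{\mathrm{dp}}}

\title{Asymptotic normality of privatized spectral statistics without eigenvalue rigidity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A large covariance matrix can be tested privately by adding Laplacian noise to the sample eigenvalues and averaging a loss function over the noisy values. Sang, Zeng, Zhu and Zheng obtained the central limit theorem that calibrates this test from eigenvalue rigidity, and hence from the local Marchenko--Pastur law. We give a short proof that needs no local law. Given the data, the statistic is a sum of independent variables, so only its conditional mean requires random matrix theory. We control this mean by replacing the observations one at a time with Gaussian ones and then doubling the Gaussian model. The only facts about random matrices that we quote are the qualitative Marchenko--Pastur law for Gaussian data and a crude bound on the operator norm. One argument covers the null and the alternative hypotheses, every limit $d/n\to y\in(0,\infty)$, and every loss function that is square integrable under the noise. No regularity of the limiting spectrum is required.
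\end{abstract}

\section{Introduction}

Many tests for a covariance matrix depend on the data only through the sample eigenvalues. Such tests are natural candidates for the Laplacian mechanism of differential privacy \citep{dwork}, since it is enough to perturb the spectrum and release it. Let $\bx_1,\dots,\bx_n$ be independent copies of a centered vector $\bx\in\RR^d$ with covariance matrix $\bSig$, and consider
\begin{equation}\label{hyp}
H_0:\bSig=\bI_d\quad\text{versus}\quad H_1:\bSig\neq\bI_d
\end{equation}
when $d$ is proportional to $n$. Write $\lambda_1\ge\dots\ge\lambda_d$ for the eigenvalues of $\bS:=n^{-1}\sum_{j}\bx_j\bx_j^\top$, and put $K:=\min\{d,n\}$. \citet{sang} base their test of \eqref{hyp} on the privatized linear spectral statistics
\begin{equation}\label{stat}
\Ldp(g):=\frac1K\sum_{1\le i\le K}g(\lambda_i+\ell_i),
\end{equation}
where the $\ell_i$ are independent Laplacian variables and $g$ is one of the losses
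\begin{equation}\label{losses}
g_1(x)=|x|-\log|x|-1,\qquad g_2(x)=(x-1)^2,\qquad g_3(x)=|x-1|.
\end{equation}
Their main result is the joint asymptotic normality of these statistics at the scale $K^{-1/2}$. It appears as their Theorem~3 under $H_0$, as their Theorem~4 under $H_1$, and as their Lemma~5 for general functions.

Their proof moves every $\lambda_i$ to a deterministic location. This requires the position of each eigenvalue to within $n^{-1/2-\epsilon}$, which is supplied by the rigidity theorem of \citet{ky} under regularity conditions on the limiting spectrum. The effect of the move is then estimated for each loss in turn. For the logarithm in $g_1$ this takes a further limit theorem, with a stable limit.

In this paper we leave the eigenvalues where they are and condition on them. The Gaussian limit then comes from the Lindeberg--Feller theorem. The conditional mean sees only the convolution of the spectral distribution with the Laplacian density, and we show directly that this convolution is within $O_p(n^{-3/4})$ of its Marchenko--Pastur (M-P) counterpart in $L^2(\RR)$. The Cauchy--Schwarz inequality then handles all losses at once. The $L^2$ bound rests on two short lemmas, one on adding an observation and one on doubling a Gaussian sample. Both are proved in full, and neither uses the M-P equation or its stability.

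The statement in \citet{sang} leaves two conventions implicit: a restriction on the dependence between coordinates, and the evaluation of the centering at the actual ratio $d/n$ and population spectrum. We make both explicit. Remarks~\ref{rem:dep} and~\ref{rem:center} show that the statement is false without them.

\subsection{Related work and discussion}

The closest work is \citet{sang}, to whom the statistics and the form of the limit are due. We know of no other proof of their theorem. Local laws have since been extended to dependent coordinates \citep{fan,ma}, but a proof through them would still rest on a local law.

After conditioning, one might hope to quote a theorem on ordinary linear spectral statistics. The standard ones ask for too much smoothness. \citet{bs} treat analytic functions, and \citet{bwz} treat $C^4$ functions when $\bSig=\bI_d$. For general $\bSig$, \citet{ny} need $C^3$ for the fluctuations and $C^{18}$ for the bias. The resolvent bounds of \citet{sd} need no edge regularity, but hold at a fixed distance from $[0,\infty)$. In our problem the relevant function is the convolution $b$ of $g$ with a Laplacian density of scale $s$. It solves $b-s^2b''=g$, so it is not $C^2$ for $g_1$ and not $C^3$ for $g_3$. The variance bounds of \citet{shch} do reach this regularity when $\bSig=\bI_d$, but they concern deviations from the expectation, whereas we must also locate the expectation.

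The devices we combine are known. Lindeberg's replacement method was applied to spectral distributions by \citet{chat}, and universality under concentration of quadratic forms is studied by \citet{bz} and \citet{yaskov}. Identity \eqref{shift} below is the rank-one spectral shift formula of \citet{krein}. Passing from Poisson smoothing to Sobolev norms follows \citet{shch}, and the Gaussian calculus for $e^{\ii\xi\bS}$ follows \citet{lp}. The interpolation between one system and two independent halves is modeled on \citet{gt}; related comparisons with larger Gaussian matrices appear in \citet{cgp} and \citet{bbvh}. Identifying the centering by repeating $\bSig$ along a block diagonal is the meta-model argument of \citet[Section~2.6]{ny}.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and recalls the two facts about random matrices that we use. Section~\ref{sec:main} states the results, and Section~\ref{sec:conc} comments on their scope. Appendix~\ref{app:proofs} contains the proofs, and Appendix~\ref{app:tech} records the textbook tools they call on.

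\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\bA\oplus\bB$ for a block diagonal matrix. The empirical spectral distribution (ESD) of a symmetric $d\times d$ matrix $\bA$ is $d^{-1}\sum_i\delta_{\lambda_i(\bA)}$. For a complex random variable, $\Var X:=\EE|X-\EE X|^2$. The Laplacian density of scale $s$ is $h_s(x):=(2s)^{-1}e^{-|x|/s}$. Fourier transforms are normalized by $\widehat\nu(\xi):=\int e^{\ii\xi x}\dd\nu(x)$, so that $\widehat h_s(\xi)=(1+s^2\xi^2)^{-1}$. For a finite signed measure $\nu$, set
\[
\|\nu\|_*^2:=\int_\RR\frac{|\widehat\nu(\xi)|^2}{(1+\xi^2)^2}\dd\xi .
\]
The letter $C$ denotes a constant that does not depend on $n$ and may change between occurrences.

\subsection{Preliminaries in random matrix theory}

\begin{lemma}[M-P law; \citealp{mp,silv}]\label{lem:mp}
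Let $\bx\sim\mathcal N(\mathbf 0,\bSig)$ with $\|\bSig\|\le c$. If $d/n\to y\in(0,\infty)$ and the ESD of $\bSig$ converges weakly to $Q$, then the ESD of $\bS$ converges weakly, in probability, to a probability measure $F_{y,Q}$. This measure depends only on $(y,Q)$ and is supported in $[0,c(1+\sqrt y)^2]$.
\end{lemma}

The second fact is the usual consequence of a net argument.

\begin{lemma}[Operator norm; Theorem~4.6.1 in \citealp{versh}]\label{lem:norm}
Let $\mathbf Z$ be an $n\times d$ matrix whose rows are independent and centered, have covariance $\bI_d$, and are sub-Gaussian with parameter $\sigma$. Then $\PP\{\|\mathbf Z\|>\sqrt n+C_\sigma(\sqrt d+t)\}\le2e^{-t^2}$ for all $t\ge0$.
\end{lemma}

In particular, if $d/n$ is bounded, then each moment of $n^{-1/2}\|\mathbf Z\|$ is bounded.

\section{Privatized linear spectral statistics}\label{sec:main}

Our assumptions on the data are the following.

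\begin{assumption}[High dimensions]\label{as:dim}
As $n\to\infty$, $y_n:=d/n\to y\in(0,\infty)$.
\end{assumption}

\begin{assumption}[Sub-Gaussian data]\label{as:data}
We have $\bx=\bSig^{1/2}\bz$ with $\EE\bz=\mathbf 0$ and $\Cov(\bz)=\bI_d$. There are constants $c,\sigma$ such that $\|\bSig\|\le c$, $\EE\exp(\boldsymbol\alpha^\top\bz)\le\exp(\sigma^2\|\boldsymbol\alpha\|^2/2)$ for all $\boldsymbol\alpha\in\RR^d$, and
\begin{equation}\label{quad}
\Var(\bz^\top\bM\bz)\le c\|\bM\|_F^2\quad\text{for every complex matrix }\bM=\bM^\top.
\end{equation}
\end{assumption}

\begin{assumption}[Population spectrum]\label{as:spec}
The ESD $Q_n$ of $\bSig$ converges weakly to a probability measure $Q$.
\end{assumption}

\begin{remark}[Dependence between coordinates]\label{rem:dep}
Condition \eqref{quad} is automatic for independent coordinates, since its left side is then $\sum_i\Var(z_i^2)|M_{ii}|^2+2\sum_{i\ne j}|M_{ij}|^2$. Independence is not listed in Assumption~2 of \citet{sang}, but it is a hypothesis of both the M-P law and the rigidity theorem that they apply. Some such condition is necessary. Let $\bz$ be $\mathbf 0$ or an $\mathcal N(\mathbf 0,2\bI_d)$ vector, each with probability $1/2$. This vector is isotropic and sub-Gaussian, yet about half of the observations vanish. For $\bSig=\bI_d$, $y<1/2$ and noise scale $s$, the statistic $\Ldp(g_2)$ then tends to $2y+2s^2$ instead of $y+2s^2$.
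\end{remark}

\subsection{Approximation of the smoothed spectrum}

The discrepancy between the sample spectrum and the M-P law is the signed measure
\[
\nu_n:=\sum_{1\le i\le d}\delta_{\lambda_i}-d\cdot F_{y_n,Q_n}.
\]
The following estimate takes the place of rigidity.

\begin{theorem}\label{thm:approx}
Under Assumptions~\ref{as:dim}--\ref{as:data}, $\EE\|\nu_n\|_*^2\le C\sqrt n$.
\end{theorem}

\subsection{Asymptotic normality}

Fix a vector $\bg=(g_1,\dots,g_r)^\top$ of measurable real functions, not necessarily those in \eqref{losses}, and apply \eqref{stat} to each coordinate. We allow the noise scale to be estimated from the data.

\begin{assumption}[Noise and losses]\label{as:noise}
We have $\ell_i=s_n\omega_i$, where the $\omega_i$ are i.i.d.\ with density $h_1$ and independent of $(\bx_1,\dots,\bx_n,s_n)$, and $s_n$ tends in probability to a constant $s>0$. For some constant $\bar s$, $\PP(s_n\le\bar s)\to1$ and $\int\|\bg(x)\|^2e^{-|x|/\bar s}\dd x<\infty$.
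\end{assumption}

For a fixed scale $s_n=s=\bar s$, this says only that $\bg(\ell_1)$ has finite second moments. The statistic omits $d-K$ eigenvalues, all equal to zero, so we remove the corresponding mass from the M-P law:
\[
P_{y,Q}:=(1\vee y)F_{y,Q}-\{(1\vee y)-1\}\delta_0 .
\]
With $b_{\bg}(t,u):=\int\bg(x)h_u(x-t)\dd x$, define
\begin{equation}\label{meanvar}
\mu_n(\bg):=\int b_{\bg}(t,s_n)\dd P_{y_n,Q_n}(t),\qquad
V(\bg):=\int\Cov\{\bg(t+s\omega_1)\}\dd P_{y,Q}(t).
\end{equation}
On the event $s_n>\bar s$, the value of $\mu_n(\bg)$ may be chosen arbitrarily. The formulas of \citet{sang} use $(1\vee y)F_{y,Q}$ restricted to $t>0$. That measure equals $P_{y,Q}$ whenever it has mass one, which is presumed there and is true under $H_0$.

\begin{theorem}[Asymptotic normality]\label{thm:clt}
Under Assumptions~\ref{as:dim}--\ref{as:noise},
\[
\sqrt K\,\{\Ldp(\bg)-\mu_n(\bg)\}\xrightarrow{D}\mathcal N_r(\mathbf 0,V(\bg)).
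\]
The same holds if $\bS$ is replaced by $\bS-\bar\bx\bar\bx^\top$, where $\bar\bx$ is the sample mean.
\end{theorem}

This is Lemma~5 of \citet{sang} without their Assumption~4 (regular edges and bulk), their Assumption~6 (stability of $\bg$ under perturbation), or the nondegeneracy of $V(\bg)$. Their Lyapunov condition is weakened to a second moment.

\begin{remark}[The centering]\label{rem:center}
\citet{sang} write the centering as $\mu(\bg):=\int b_{\bg}(t,s)\dd P_{y,Q}(t)$, which is $\mu_n(\bg)$ when $(y_n,Q_n,s_n)=(y,Q,s)$. For nonrandom $s_n$, Theorem~\ref{thm:clt} shows that the limit theorem holds with $\mu(\bg)$ if and only if $\sqrt K\{\mu_n(\bg)-\mu(\bg)\}\to\mathbf 0$. It therefore gives that version in every case in which that version is true. The condition can fail. Under $H_0$ with $y<1$ and $s_n=s$, the quadratic loss has $\mu_n(g_2)-\mu(g_2)=y_n-y$ for large $n$, and one may take $d=\lfloor n/2+n^{3/4}\rfloor$.
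\end{remark}

\subsection{Null and alternative distributions}

The losses \eqref{losses} are locally square integrable and grow polynomially, so they meet the integrability condition for every $\bar s$. Under $H_0$ we have $Q_n=Q=\delta_1$. Theorems~3 and~4 of \citet{sang} are thus special cases of Theorem~\ref{thm:clt}.

\begin{corollary}[Asymptotic null and alternative distributions]\label{cor}
Let $\bg$ consist of the losses \eqref{losses}, and let the noise be as in Assumption~\ref{as:noise}. Suppose that Assumptions~\ref{as:dim}--\ref{as:data} hold. Then $\sqrt K\{\Ldp(\bg)-\mu_n(\bg)\}\xrightarrow{D}\mathcal N_3(\mathbf 0,V(\bg))$ under $H_0$, and under every alternative that satisfies Assumption~\ref{as:spec}.
\end{corollary}

\begin{remark}
The corollary includes $y=1$, where the null spectrum reaches the origin and the edge condition used for rigidity fails. It also includes the scale $s_n=2.01\,\widehat\gamma y_n/\varepsilon$ of Algorithm~1 in \citet{sang}, where $\varepsilon$ is the privacy parameter. There $\widehat\gamma=d^{-1}|\Tr\bS+\sum_{i\le K}\ell_i^*|$ for a separate round of Laplacian noise $\ell_i^*$ of bounded scale. By Chebyshev's inequality, $\widehat\gamma\to\int t\dd Q(t)$ in probability, and this limit is positive unless $Q=\delta_0$.
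\end{remark}

\section{Concluding remarks}\label{sec:conc}

The privacy noise has two effects on a spectral statistic. It produces the Gaussian fluctuation, and it smooths the loss enough that the positions of individual eigenvalues no longer matter. Using the second effect removes the need for rigidity and for the assumptions that come with it.

We have treated only the limit theorem and have not revisited the privacy analysis of \citet{sang}. We have also not tried to optimize Theorem~\ref{thm:approx}, since any bound of order $o(n)$ would serve.

\appendix

\section{Proof of main results}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:approx}}

In this subsection, constants depend only on $c$, $\sigma$ and an upper bound for $d/n$. We begin with the effect of one observation on a smoothed eigenvalue count. For $\eta>0$ and a positive semidefinite $d\times d$ matrix $\bA$, let
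\[
N_{\bA}(x):=\sum_{1\le i\le d}\int_0^{\lambda_i(\bA)}\frac{\eta\dd t}{(t-x)^2+\eta^2},\qquad x\in\RR.
\]
This function is bounded and nonnegative, has integral $\pi\Tr\bA$, and satisfies
\begin{equation}\label{fourier}
\widehat N_{\bA}(\xi)=\pi e^{-\eta|\xi|}\,\frac{\Tr e^{\ii\xi\bA}-d}{\ii\xi},\qquad\xi\ne0.
\end{equation}
Put $\zeta:=x+\ii\eta$ and $\bG:=(\bA-\zeta\bI_d)^{-1}$. For every $\bv\in\RR^d$,
\begin{equation}\label{shift}
N_{\bA+\bv\bv^\top}(x)-N_{\bA}(x)=\arg(1+\bv^\top\bG\bv)\in[0,\pi).
\end{equation}
Indeed, the integrand defining $N_{\bA}$ is $\partial_t\arg(t-\zeta)$, and $1+\bv^\top\bG\bv=\det(\bA+\bv\bv^\top-\zeta\bI_d)/\det(\bA-\zeta\bI_d)$. So the two sides agree modulo $2\pi$. The left side lies in $[0,\pi)$ because, by interlacing, the intervals $(\lambda_i(\bA),\lambda_i(\bA+\bv\bv^\top))$ are disjoint.

\begin{lemma}[Adding one observation]\label{lem:one}
Let $\bA$ be nonrandom and let $\bx$ satisfy Assumption~\ref{as:data}. Put $w_0:=1+n^{-1}\Tr(\bSig\bG)$ and $D(x):=N_{\bA+\bx\bx^\top/n}(x)-N_{\bA}(x)-\arg w_0$. Then
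\[
\int_\RR\left\{|\EE D(x)|+\EE D(x)^2\right\}\dd x\le\frac{C}{n\eta}.
\]
\end{lemma}

\begin{proof}
Take an orthonormal eigenbasis $(\bu_i)$ of $\bA$ and let $\bv:=\sum_i(\bu_i^\top\bSig\bu_i/n)^{1/2}\bu_i$. Then $w_0=1+\bv^\top\bG\bv$, so $w_0\neq0$ and $\arg w_0\in[0,\pi)$. The Sherman--Morrison formula gives $1-1/w_0=\bv^\top(\bA+\bv\bv^\top-\zeta\bI_d)^{-1}\bv$. The imaginary part of the right side is a mixture of Poisson kernels, whence
\begin{equation}\label{mass}
\int_\RR\frac{\im w_0}{|w_0|^2}\dd x=\pi\|\bv\|^2=\frac{\pi\Tr\bSig}{n}\le C.
\end{equation}
Let $w:=1+n^{-1}\bx^\top\bG\bx$ and $q:=(w-w_0)/w_0$. Then $\EE q=0$, and \eqref{quad} gives
\begin{equation}\label{qvar}
\EE|q|^2\le\frac{c\,\|\bSig^{1/2}\bG\bSig^{1/2}\|_F^2}{n^2|w_0|^2}
\le\frac{c^2\Tr(\bSig\bG\bG^*)}{n^2|w_0|^2}
=\frac{c^2}{n\eta}\cdot\frac{\im w_0}{|w_0|^2}.
\end{equation}
By \eqref{shift}, $D=\arg w-\arg w_0\in(-\pi,\pi)$, so $D$ is the principal argument of $1+q$. Therefore $|D|\le C|q|$ and $|D-\im q|\le C|q|^2$. These bounds follow from the series of $\log(1+q)$ when $|q|\le1/2$, and from $|D|<\pi$ otherwise. Since $\EE q=0$, we get $|\EE D|+\EE D^2\le C\,\EE|q|^2$. Now integrate \eqref{qvar} and use \eqref{mass}.
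\end{proof}

The second lemma compares a Gaussian model with one of twice the size. For fixed $\xi\in\RR$, let $\varphi(n,\bSig)$ denote $\EE\Tr e^{\ii\xi\bS}$ for a sample of size $n$ from $\mathcal N(\mathbf 0,\bSig)$.

\begin{lemma}[Doubling]\label{lem:double}
If $|\xi|\le\sqrt n$, then $|\varphi(2n,\bSig\oplus\bSig)-2\varphi(n,\bSig)|\le C\xi^2$.
\end{lemma}

\begin{proof}
Let $\bB:=\bSig\oplus(-\bSig)$, and let $\tau_j=1$ for $j\le n$ and $\tau_j=-1$ for $n<j\le2n$. For $\theta\in[0,1]$, let $\bR$ be the $2d\times2n$ matrix with independent columns
\[
\br_j\sim\mathcal N\Big(\mathbf 0,\ \frac{\bSig\oplus\bSig+\theta\tau_j\bB}{2n}\Big),
\]
and put
\[
\bW:=\sum_j\br_j\br_j^\top,\qquad\bT:=\sum_j\tau_j\br_j\br_j^\top,\qquad\bU_u:=e^{\ii u\xi\bW},\qquad\psi(\theta):=\EE\Tr\bU_1 .
\]
Then $\psi(0)=\varphi(2n,\bSig\oplus\bSig)$. At $\theta=1$ the matrix $\bW$ is block diagonal, and $\psi(1)=2\varphi(n,\bSig)$. It suffices to show that $|\psi'(\theta)|\le C\xi^2$.

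The gradient of $\Tr\bU_1$ in $\br_j$ is $2\ii\xi\bU_1\br_j$. By Duhamel's formula \eqref{duhamel}, the derivative of $\bU_1$ in the $k$th coordinate of $\br_j$ is $\ii\xi\int_0^1\bU_u(\mathbf e_k\br_j^\top+\br_j\mathbf e_k^\top)\bU_{1-u}\dd u$. Hence
\[
\operatorname{div}_{\br_j}(\bB\bU_1\br_j)=\Tr(\bB\bU_1)+\ii\xi\int_0^1\left\{\Tr(\bB\bU_u)\,\br_j^\top\bU_{1-u}\br_j+\br_j^\top\bU_{1-u}\bB\bU_u\br_j\right\}\dd u .
\]
Gaussian interpolation \eqref{interp} gives $\psi'=\frac{\ii\xi}{2n}\sum_j\tau_j\,\EE\operatorname{div}_{\br_j}(\bB\bU_1\br_j)$. As $\sum_j\tau_j=0$, the term $\Tr(\bB\bU_1)$ cancels, and
\begin{equation}\label{deriv}
\psi'(\theta)=-\frac{\xi^2}{2n}\int_0^1\EE\left\{\Tr(\bB\bU_u)\Tr(\bT\bU_{1-u})+\Tr(\bU_{1-u}\bB\bU_u\bT)\right\}\dd u .
\end{equation}

We show that both terms in braces have expectation $O(n)$. The matrices $\bU_u$ are unitary and $\|\bT\|\le\|\bR\|^2$. Lemma~\ref{lem:norm}, applied to each half of the columns, gives $\EE\|\bR\|^6\le C$. The second term is at most $2dc\|\bR\|^2$ in modulus, which settles it.

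For the first term, exchange the two blocks of $\RR^{2d}$. This changes the sign of $\bB$. It also exchanges the laws of $\br_j$ and $\br_{n+j}$, and so preserves the law of $\bW$. Thus $\EE\Tr(\bB\bU_u)=0$, and the expectation of the first term is bounded by the product of the standard deviations of its two factors. Let a dot denote the derivative with respect to $\bR$ in a direction of unit Frobenius norm. Then $\|\dot\bW\|_F$ and $\|\dot\bT\|_F$ are at most $2\|\bR\|$, and $\|\dot\bU_u\|_F\le2|\xi|\|\bR\|$ for $u\in[0,1]$ by \eqref{duhamel}. Since $|\Tr(\bM\bM')|\le\sqrt{2d}\,\|\bM\|\|\bM'\|_F$, each factor has a gradient of norm at most $C\sqrt n(1+|\xi|)(1+\|\bR\|^3)$. The covariance of $\bR$, viewed as a vector, has norm at most $c/n$. By the Poincar\'e inequality \eqref{poincare}, each factor has variance at most $C(1+\xi^2)\le Cn$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
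We have $\widehat\nu_n(\xi)=\Tr e^{\ii\xi\bS}-d\,\widehat F_{y_n,Q_n}(\xi)$.

\textbf{Step 1.} Bound the mean. Replace $\bx_1,\dots,\bx_n$ one at a time by independent $\mathcal N(\mathbf 0,\bSig)$ vectors, and call the final matrix $\bS'$. At each replacement, condition on the sum $\bA$ of the other $n-1$ rank-one terms, and apply Lemma~\ref{lem:one} to the old and to the new vector. The term $N_{\bA}+\arg w_0$ is the same for both. Summing over the $n$ replacements gives $\int|\EE N_{\bS}-\EE N_{\bS'}|\dd x\le C/\eta$. By \eqref{fourier} with $\eta=1/|\xi|$,
\[
|\EE\Tr e^{\ii\xi\bS}-\varphi(n,\bSig)|\le C\xi^2 .
\]
Next, keep $n$ fixed and let $\varphi_k:=2^{-k}\varphi(2^kn,\bI_{2^k}\otimes\bSig)$. All these models have dimension ratio $y_n$ and population ESD $Q_n$. Hence $\varphi_k\to d\,\widehat F_{y_n,Q_n}(\xi)$ as $k\to\infty$, by Lemma~\ref{lem:mp} and bounded convergence. For $|\xi|\le\sqrt n$, Lemma~\ref{lem:double} gives $|\varphi_{k+1}-\varphi_k|\le C2^{-k}\xi^2$. Summing over $k\ge0$, we obtain
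\begin{equation}\label{bias}
|\EE\widehat\nu_n(\xi)|\le C\xi^2,\qquad|\xi|\le\sqrt n .
\end{equation}

\textbf{Step 2.} Bound the variance. Given all observations but one, $N_{\bS}(x)$ differs by a constant from the variable $D(x)$ of Lemma~\ref{lem:one}. That lemma and the Efron--Stein inequality (Lemma~\ref{lem:es}) give $\int\Var N_{\bS}(x)\dd x\le C/\eta$. By Plancherel's identity and \eqref{fourier} with $\eta=n^{-1/2}$,
\begin{equation}\label{var}
\int_{|\xi|\le\sqrt n}\frac{\Var\widehat\nu_n(\xi)}{\xi^2}\dd\xi\le C\sqrt n .
\end{equation}

\textbf{Step 3.} Integrate. By \eqref{bias} and \eqref{var}, the range $|\xi|\le\sqrt n$ contributes at most $C\sqrt n$ to $\EE\|\nu_n\|_*^2$. Since $|\widehat\nu_n|\le2d$, the remaining range contributes at most $4d^2\int_{|\xi|>\sqrt n}\xi^{-4}\dd\xi\le C\sqrt n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:clt}}

Assumption~\ref{as:noise} is preserved under linear combinations of the losses. By the Cram\'er--Wold device, we may therefore consider a single function $g$. Lemmas~\ref{lem:mp} and~\ref{lem:norm} provide a constant $a$ such that $F_{y,Q}$ and all $F_{y_n,Q_n}$ are supported in $[0,a]$, and such that the event
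\[
\Omega_n:=\{\lambda_1\le a,\ s/2\le s_n\le\bar s\}
\]
has probability tending to one. Since $\lambda_i=0$ for $i>K$ and $d=K(1\vee y_n)$, we have $\nu_n=\sum_{i\le K}\delta_{\lambda_i}-KP_{y_n,Q_n}$. On $\Omega_n$, therefore,
\begin{equation}\label{split}
\sqrt K\{\Ldp(g)-\mu_n(g)\}
=\frac1{\sqrt K}\sum_{1\le i\le K}\{g(\lambda_i+\ell_i)-b_g(\lambda_i,s_n)\}
+\frac1{\sqrt K}\int b_g(t,s_n)\dd\nu_n(t).
\end{equation}

\textbf{Step 1.} The second term is negligible. Work on $\Omega_n$ and let $p:=h_{s_n}*\nu_n$, so that the integral in \eqref{split} equals $\int gp\dd x$. As $\nu_n$ is supported in $[0,a]$, the function $p$ is a multiple of $e^{-|x|/s_n}$ on each of $(-\infty,0]$ and $[a,\infty)$. This gives $\int p^2e^{|x|/s_n}\dd x\le2e^{a/s_n}\int p^2\dd x$. By the Cauchy--Schwarz inequality and Plancherel's identity,
\[
\Big|\int gp\dd x\Big|^2\le\int g^2e^{-|x|/\bar s}\dd x\cdot\frac{e^{a/s_n}}{\pi}\int\frac{|\widehat\nu_n(\xi)|^2}{(1+s_n^2\xi^2)^2}\dd\xi\le C\|\nu_n\|_*^2 .
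\]
By Theorem~\ref{thm:approx}, the second term in \eqref{split} is $O_p(n^{-1/4})$.

\textbf{Step 2.} The spectrum converges. For smooth compactly supported $f$, Fourier inversion gives $|\int f\dd\nu_n|\le C_f\|\nu_n\|_*$. Thus $d^{-1}\Tr f(\bS)-\int f\dd F_{y_n,Q_n}\to0$ in probability. For Gaussian data, this and Lemma~\ref{lem:mp} show that $F_{y_n,Q_n}\to F_{y,Q}$ weakly. For the given data it follows that the ESD of $\bS$ tends to $F_{y,Q}$, and so $K^{-1}\sum_{i\le K}\delta_{\lambda_i}\to P_{y,Q}$ weakly in probability.

\textbf{Step 3.} The first term is asymptotically normal. For $(t,u)$ in the rectangle $[0,a]\times[s/2,\bar s]$ we have $h_u(x-t)\le Ce^{-|x|/\bar s}$. Hence the variables $g(t+u\omega_1)^2$ are uniformly integrable over this rectangle. By dominated convergence, $b_g$ and $v:=b_{g^2}-b_g^2$ are continuous on it.

Now condition on the data and on $s_n$. On $\Omega_n$, the summands in \eqref{split} are independent and centered, and uniform integrability gives Lindeberg's condition. The conditional variance of the first term is $K^{-1}\sum_{i\le K}v(\lambda_i,s_n)$, which tends to $V(g)$ in probability by Step~2. Apply the Lindeberg--Feller theorem along subsequences on which this convergence and $\mathbf 1_{\Omega_n}\to1$ hold almost surely; if $V(g)=0$, use Chebyshev's inequality instead. It follows that the conditional characteristic function of the first term tends in probability to that of $\mathcal N(0,V(g))$. Taking expectations and using Step~1 proves the theorem for $\bS$.

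\textbf{Step 4.} Subtract the sample mean. The matrix $\bS-\bar\bx\bar\bx^\top$ is positive semidefinite. Each of its ordered eigenvalues is at most the corresponding eigenvalue of $\bS$, and the differences sum to $\|\bar\bx\|^2=O_p(1)$. So $\widehat\nu_n(\xi)$ changes by at most $|\xi|\|\bar\bx\|^2$, and $\|\nu_n\|_*$ remains $O_p(n^{1/4})$. Steps~1--3 apply as before. \qed

\section{Technical lemmas}\label{app:tech}

\begin{lemma}[Efron--Stein inequality; Theorem~3.1 in \citealp{blm}]\label{lem:es}
If $X$ is a square integrable function of independent vectors $\bx_1,\dots,\bx_n$, then $\Var X\le\sum_j\EE\Var(X\mid\bx_k,\,k\ne j)$.
\end{lemma}

\begin{lemma}[Gaussian interpolation and Poincar\'e inequality; Lemma~7.2.7 in \citealp{versh}, and Theorem~3.20 in \citealp{blm}]
Let $\Phi:\RR^m\to\mathbb C$ be smooth, with polynomially bounded derivatives up to order two. For $\theta\in[0,1]$, let $\mathbf y_\theta$ be a centered Gaussian vector with covariance $\mathbf\Gamma_\theta=\mathbf\Gamma_0+\theta\mathbf\Delta$. Then $\EE\Phi(\mathbf y_\theta)$ is continuous on $[0,1]$, and for $0<\theta<1$,
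\begin{align}
\frac{\mathrm d}{\mathrm d\theta}\EE\Phi(\mathbf y_\theta)&=\frac12\,\EE\operatorname{div}(\mathbf\Delta\nabla\Phi)(\mathbf y_\theta),\label{interp}\\
\Var\Phi(\mathbf y_\theta)&\le\|\mathbf\Gamma_\theta\|\,\EE\|\nabla\Phi(\mathbf y_\theta)\|^2.\label{poincare}
\end{align}
\end{lemma}

\begin{lemma}[Duhamel's formula]
For square matrices $\bM$ and $\mathbf H$ of the same size,
\begin{equation}\label{duhamel}
\frac{\mathrm d}{\mathrm dt}e^{\bM+t\mathbf H}\Big|_{t=0}=\int_0^1e^{u\bM}\,\mathbf H\,e^{(1-u)\bM}\dd u .
\end{equation}
\end{lemma}

\end{document}
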